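# How Far Must a Correlation Penalty Look? Sharp Bounds for Local Client Weighting under Correlated Device Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Availability-Weighted PSP (AW-PSP) protects federated learning from synchronised dropouts by lowering each client's sampling weight according to its correlation with its peers. We determine how much any such penalty can achieve if it looks $r$ hops into the correlation graph. We assume that correlations are known and non-negative, with row sums at most $\Delta$. We judge weights by the relative variance of the weight that survives a round.

Let $q=(r\Delta/2)^{1/(r+2)}$. We prove that the best worst-case ratio to the optimal weights is
$$(1+o(1))\,\frac{q^2}{r(r+2)}\qquad\text{whenever } q/r\to\infty .$$
An idealised form of the linear AW-PSP penalty loses a factor $\Omega(\Delta)$. The best one-hop rule asymptotically loses $(\Delta/2)^{2/3}/3$, and the best two-hop rule $\sqrt\Delta/8$. For any fixed ratio of at least 22, the radius required is $(1+o(1))\ln\Delta/\ln\ln\Delta$. The upper bound is a deterministic rule in which each client broadcasts one real number per hop. The lower bound allows randomness, identifiers and unbounded messages.

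## 1 Introduction

Probabilistic Synchronous Parallel (PSP) avoids waiting for every device by sampling the participants of each barrier [2]. A large sample gives little protection, however, if its members fail together. Behfar and Mortier [1] address this in AW-PSP. Each client sums its co-failure scores with its peers, and its sampling probability is reduced linearly in that sum.

Such a penalty is attractive because it needs only local metadata. The analysis in [1] treats the error of the penalty as a parameter. It does not say how the resulting weights compare with the best possible weights, or whether another local formula would do better.

We answer both questions for the variance caused by non-negatively correlated failures. Let $R_r(\Delta)$ be the best worst-case ratio of a rule with radius $r$, as defined in §2. For all integers $r\ge1$ and all $\Delta\ge1$, we prove
$$
\boxed{\ \frac{q(q-3)}{r(r+2)}\ \le\ R_r(\Delta)\ \le\ \frac{(\bar q+2r+2)^2}{r(r+2)}\ }\tag{1}
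$$
where $q=(r\Delta/2)^{1/(r+2)}$ and $\bar q=\max\{q,2r+2\}$.

The paper makes three contributions:

- (*i*) We show that a linear penalty with a constant proximity weight does not improve the worst-case order of the loss over ignoring correlation (§2).
- (*ii*) We give a replacement that attains the upper bound in (1) (§3).
- (*iii*) We construct failure laws that force the lower bound in (1), which matches the upper bound with its leading constant when $q/r\to\infty$ (§4).

Earlier work is discussed in §5, and §6 concludes. The theorems and their proofs are in Appendix A.

## 2 The Problem

**Objective.** There are $N$ clients. Let $X_i\in\{0,1\}$ indicate that client $i$ is available, with mean $a_i\in(0,1)$ and standard deviation $\sigma_i$. Let $\Gamma$ be the correlation matrix of $X$. We assume
$$
\Gamma_{ij}\ge0,\qquad \sum_j\Gamma_{ij}\le\Delta . \tag{2}
$$
In particular $0\preceq\Gamma\preceq\Delta I$. For example, (2) holds for independent groups of at most $\Delta$ devices that always fail together.

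Given sampling probabilities $p_i$, the expected number of updates under the failure pattern $X$ is $Z=\sum_ip_iX_i$. Put $x_i=p_i\sigma_i$ and $c_i=a_i/\sigma_i$. Define the *effective number of clients*
$$
n_{\rm eff}(x)=\frac{(\mathbb EZ)^2}{\operatorname{Var}Z}=\frac{(c^\top x)^2}{x^\top\Gamma x},\qquad \mathrm{OPT}=\max_{x\ge0}n_{\rm eff}(x),
$$
with $n_{\rm eff}(0)=0$. Equal weights on $k$ independent clients of availability $1/2$ give $n_{\rm eff}=k$. Only the proportions of the weights matter.

This objective is our formalisation of avoiding synchronised dropouts. It does not model the freshness or label-coverage stages of AW-PSP.

**Local rules.** Distinct clients $i,j$ are *peers* if $\Gamma_{ij}>0$. As in the LOCAL model [3], the *$r$-view* of $i$ consists of the peer edges that have an endpoint within distance $r-1$ of $i$. It includes their correlations, and the identifiers, availabilities and private random strings of their endpoints.

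An *$r$-local rule* computes $x_i\ge0$ from this view, the parameters $r,\Delta,N$, and shared randomness. Its *ratio* is the supremum of $\mathrm{OPT}/\mathbb E\,n_{\rm eff}(x)$ over all instances satisfying (2) and all assignments of identifiers. The infimum of this ratio over $r$-local rules is $R_r(\Delta)$.

**The linear penalty.** Take equal availabilities, exact correlations as co-failure scores, and a proximity weight $\hat C\ge0$ that depends only on $\Delta$. The AW-PSP weight, clipped at zero, is then the 1-local rule
$$
x_i=\Big(1-\hat C\sum_{j\ne i}\Gamma_{ij}\Big)_+ .
$$
For integer $\Delta\ge2$, its ratio is at least $\Delta/18$. To see this, use independent groups of availability $1/2$ whose members always fail together.

- If $\hat C(\Delta-1)\ge1$, take one singleton and $\Delta$ groups of size $\Delta$. The rule obtains $1$, while $\mathrm{OPT}=\Delta+1$.
- Otherwise, take $k=\lceil\Delta/2\rceil$ singletons and one group of size $k$. The group's members receive a weight $w\ge1/2$. The rule obtains $k^2(1+w)^2/(k+k^2w^2)\le9$, while $\mathrm{OPT}=k+1$.

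The correlation-blind choice $x=c$ already has ratio at most $\Delta$. Indeed $n_{\rm eff}(c)\ge\|c\|^2/\Delta$, and $\mathrm{OPT}\le\|c\|^2$ by (3) below. With equal availabilities, this choice is uniform PSP.

## 3 Budgeted Reweighting

Our rule repeatedly divides each client's weight by the correlated weight that the client sees. It sums the iterates, and a client stops once its accumulated exposure reaches a budget.

> **Algorithm 1.** Input: $r$, $\Delta$ and $c\ge0$.
>
> 1. Set $D=2\bar q^{\,r+2}/r$, $\ \lambda=(r+1)/\bar q$, $\ \eta=3\lambda/4$ and $w=2(1+\lambda)/(1+\eta)$.
> 2. Set $z^0=0$. Set $h_i^0=1/D$ if $c_i>0$, and $h_i^0=0$ otherwise.
> 3. For $t=0,\dots,r-1$, client $i$ sends $y_i^t=c_ih_i^t$ to its peers and sets $z_i^{t+1}=z_i^t+y_i^t$. It then sets
> $$h_i^{t+1}=\begin{cases}y_i^t/(\Gamma y^t)_i&\text{if }h_i^t>0\text{ and }(\Gamma z^{t+1})_i<\lambda c_i,\\0&\text{otherwise.}\end{cases}$$
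> 4. With $h_i=\min\{h_i^r,\eta^2\}$, output $x_i=(z_i^r+wc_ih_i)/(1+2\lambda)$.

The rule is $r$-local and uses $r$ multiplications by $\Gamma$.

The analysis considers each client that the optimum uses. If its exposure is large, the accumulated weights are already correlated with the optimum, and positive semidefiniteness converts this into objective value. If its exposure is small, the AM–GM inequality shows that its own weight has grown substantially. The parameters balance these two gains.

## 4 Evaluation

The evaluation is worst-case and addresses three questions.

- **RQ1:** What is the best ratio at a given radius?
- **RQ2:** What radius is needed for a constant ratio?
- **RQ3:** Can local weights approach the optimum?

### 4.1 Hard Failure Laws

The hard instances have client types $0,\dots,r+1$, all with availability $1/2$. Clients of type $r+1$ are mutually uncorrelated and make a good sample. Clients of type $r$ are equally numerous, but each has a large total correlation with its own type.

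The other types hide this difference. One hop identifies only type $0$, two hops also identify type $1$, and so on. After $r$ hops, the last two types still look the same. The main difficulty is to arrange this while keeping $\Gamma$ the exact correlation matrix of binary variables.

### 4.2 Results and Discussion

**Ratio at a given radius (RQ1).** Theorems A.2 and A.5 prove (1). For fixed $r$ and $\Delta\to\infty$, they give the following values.

| Rule | Worst-case ratio |
|---|---|
| Linear penalty of §2 | at least $\Delta/18$ |
| Best rule with $r=1$ | $\sim(\Delta/2)^{2/3}/3$ |
| Best rule with $r=2$ | $\sim\Delta^{1/2}/8$ |
| Best rule with $r=3$ | $\sim(3\Delta/2)^{2/5}/15$ |

**Radius for a constant ratio (RQ2).** Let $r_0(\Delta)$ be the least $r\ge1$ with $q\le2r+2$. Taking logarithms gives $r_0=(1+o(1))\ln\Delta/\ln\ln\Delta$. By (1), $R_{r_0}(\Delta)\le64/3<22$.

Conversely, fix $\gamma\in(0,1)$ and let $r=\lfloor\gamma\ln\Delta/\ln\ln\Delta\rfloor$. Then (1) gives
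$$R_r(\Delta)\ge(\ln\Delta)^{2/\gamma-2-o(1)}\to\infty .$$
The least radius for any fixed ratio of at least 22 is therefore $(1+o(1))\ln\Delta/\ln\ln\Delta$.

**Near-optimal weights (RQ3).** Theorem A.3 obtains $(1-\varepsilon)\mathrm{OPT}$ with radius $\lceil88/\varepsilon\rceil(r_0+1)$. So radius $\Theta(\log\Delta/\log\log\Delta)$ is necessary and sufficient for every fixed ratio above one. Corollary A.6 proves the same order in terms of the maximum number of peers.

**Scope.** The hard instances give each client many weakly correlated peers. Non-peers are uncorrelated but need not be independent. The lower bound does not constrain a coordinator that collects all of $\Gamma$.

## 5 Related Work

AW-PSP [1] supplies the local correlation penalty studied here. Rodio et al. [12] study correlated availability through its effect on bias and convergence. Neither work determines how far correlation information must travel.

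Our optimisation problem includes non-negative least squares with non-negative data. Diakonikolas, Fazel and Orecchia [5] solve its dual, 1-fair covering, in $O(\varepsilon^{-1}\log(MN\rho))$ distributed iterations for an $M\times N$ matrix of width $\rho$. For the least squares problem, Theorem A.3 needs $O(\varepsilon^{-1}\log N/\log\log N)$ matrix–vector products, independently of $M$ and $\rho$. The coordinate method of Diakonikolas, Li, Padmanabhan and Song [6] has better total work for small $\varepsilon$, but takes $O(N\log N+N/\sqrt\varepsilon)$ sequential steps. Diakonikolas and Kornowski [7] prove matrix–vector lower bounds for packing and covering linear programs. We know of no earlier matching trade-off between radius and ratio for the quadratic problem.

Kuhn, Moscibroda and Wattenhofer [3] prove a ratio lower bound of $\Omega(d^{1/(r+1)}/r)$ for vertex cover in graphs of degree $d$. We follow their strategy of indistinguishable views in graph lifts, which goes back to Angluin [13]. Their construction has no positive semidefiniteness constraint, so we need a different one. Bar-Yehuda, Censor-Hillel and Schwartzman [4] obtain a constant ratio for vertex cover in $O(\log d/\log\log d)$ rounds by trading multiplicative progress against an additive budget. Our AM–GM step is a relative of that argument.

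The division step of Algorithm 1 is the classical multiplicative update of [8, 9], and Lemma A.1 is its standard majorisation. Theorem A.3 uses the Frank–Wolfe step-size argument [11]. Lemma A.4 uses Friedman's eigenvalue theorem [10] and the sine correction of Gaussian signs familiar from Krivine's rounding.

## 6 Conclusion

For non-negative correlations and the relative-variance objective, a one-hop penalty can reduce the worst-case loss from order $\Delta$ to order $\Delta^{2/3}$, and no further. Equation (1) gives the asymptotically exact loss at every fixed radius, and it locates the radius at which the loss becomes constant. We have not determined the optimal dependence on $\varepsilon$ near ratio one, or the effect of fairness constraints on the weights.

## References

1. S. Behfar and R. Mortier. Robust synchronisation for federated learning in the face of correlated device failure. arXiv:2604.16090, 2026.
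2. L. Wang, B. Catterall and R. Mortier. Probabilistic synchronous parallel. arXiv:1709.07772, 2017.
3. F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM* 63(2), 2016.
4. R. Bar-Yehuda, K. Censor-Hillel and G. Schwartzman. A distributed $(2+\varepsilon)$-approximation for vertex cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ rounds. *J. ACM* 64(3), 2017.
5. J. Diakonikolas, M. Fazel and L. Orecchia. Width-independence beyond linear objectives: distributed fair packing and covering algorithms. arXiv:1808.02517, 2018.
6. J. Diakonikolas, C. Li, S. Padmanabhan and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808, 2022.
7. J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
8. M. Daube-Witherspoon and G. Muehllehner. An iterative image space reconstruction algorithm suitable for volume ECT. *IEEE Trans. Medical Imaging* 5(2), 1986.
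9. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. *NIPS*, 2000.
10. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS* 195, 2008.
11. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
12. A. Rodio, F. Faticanti, O. Marfoq, G. Neglia and E. Leonardi. Federated learning under heterogeneous and correlated client availability. *INFOCOM*, 2023.
13. D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

## Appendix A: Guarantees and Lower Bounds

### A.1 The Quadratic Program

In §§A.1–A.3, $\Gamma$ is any entrywise non-negative symmetric matrix with unit diagonal and $0\preceq\Gamma\preceq\Delta I$. The vector $c\ge0$ is arbitrary. Write
$$\|v\|_\Gamma^2=v^\top\Gamma v,\qquad f(x)=2c^\top x-\|x\|_\Gamma^2 .$$

For $x\ge0$ we have $n_{\rm eff}(x)=\max_{t\ge0}f(tx)$. Hence $n_{\rm eff}(x)\ge f(x)$ and $\mathrm{OPT}=\max_{x\ge0}f(x)$. A maximiser $x^*$ of $f$ exists because $\|x\|_\Gamma\ge\|x\|$ for $x\ge0$. First-order optimality gives the standard facts (see [6])
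$$
x_i^*>0\Rightarrow(\Gamma x^*)_i=c_i,\qquad 0\le x^*\le c,\qquad c^\top x^*=\|x^*\|_\Gamma^2=\mathrm{OPT}. \tag{3}
$$

**Lemma A.1 (Diagonal Majorisation).** *If $y\ge0$ and $v$ vanishes outside the support of $y$, then*
$$\|v\|_\Gamma^2\le\sum_{i:\,y_i>0}v_i^2\,\frac{(\Gamma y)_i}{y_i}.$$

*Proof.* Multiply $2v_iv_j\le v_i^2y_j/y_i+v_j^2y_i/y_j$ by $\Gamma_{ij}/2$ and sum over the support of $y$. ∎

### A.2 Guarantee for Budgeted Reweighting

**Theorem A.2 (Upper Bound).** *Under the assumptions of §A.1, the output of Algorithm 1 satisfies*
$$
f(x)\ge\frac{r(r+2)}{(\bar q+2r+2)^2}\,\mathrm{OPT},
$$
*and $x_i=0$ whenever $c_i=0$.*

*Proof.* The claim about the support is immediate. In this proof write $q$ for $\bar q$, so that $D\ge\Delta$ and $\lambda\le1/2$. Put
$$z=z^r,\qquad y_i=c_ih_i,\qquad H=\sum_ih_ic_ix_i^* .$$

**Step 1: Bound the accumulated weights.** For $0\le t\le r$ and every $v$ supported on $\{i:h_i^t>0\}$,
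$$
\|v\|_\Gamma^2\le\sum_{i:\,h_i^t>0}v_i^2/h_i^t. \tag{4}
$$
For $t=0$ this follows from $\Gamma\preceq DI$. For $t\ge1$ it is Lemma A.1 applied with $y^{t-1}$.

In particular, $\|y^t\|_\Gamma^2\le c^\top y^t$. The stopping rule also gives $(\Gamma z^t)_i<\lambda c_i$ on the support of $y^t$. Therefore
$$
\|z\|_\Gamma^2=\sum_{t<r}\Big(\|y^t\|_\Gamma^2+2(y^t)^\top\Gamma z^t\Big)\le(1+2\lambda)\,c^\top z. \tag{5}
$$

**Step 2: Bound the last iterate.** Split $y=y'+y''$, where $y_i'=h_i(c_i-x_i^*)$ and $y_i''=h_ix_i^*$. By (3), (4) and $h_i\le h_i^r$,
$$
\|y'\|_\Gamma^2\le\sum_ih_i(c_i-x_i^*)^2\le\sum_ih_ic_i(c_i-x_i^*)=c^\top y-H .
$$
Lemma A.1 applied with $x^*$, together with (3), gives $\|y''\|_\Gamma^2\le\sum_ih_i^2x_i^*c_i\le\eta^2H$. Hence
$$
\|y\|_\Gamma^2\le(1+\eta)\|y'\|_\Gamma^2+(1+\eta^{-1})\|y''\|_\Gamma^2\le(1+\eta)\big(c^\top y-(1-\eta)H\big). \tag{6}
$$

**Step 3: Expand the objective.** Since $x=(z+wy)/(1+2\lambda)$,
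$$
(1+2\lambda)^2f(x)=2(1+2\lambda)c^\top z-\|z\|_\Gamma^2+2w\big((1+2\lambda)c-\Gamma z\big)^\top y-w^2\|y\|_\Gamma^2 .
$$
On the support of $y$ we have $(\Gamma z)_i<\lambda c_i$. By (5) and (6), the right side is at least
$$
\|z\|_\Gamma^2+\big(2w(1+\lambda)-w^2(1+\eta)\big)c^\top y+w^2(1-\eta^2)H .
$$
The middle coefficient is zero by the choice of $w$. The last coefficient equals $4(1+\lambda)^2(4-3\lambda)/(4+3\lambda)$. This is at least $4$, because for $\lambda\le1/2$,
$$(1+\lambda)^2(4-3\lambda)-(4+3\lambda)=\lambda(2-2\lambda-3\lambda^2)\ge0 .$$

For $c_i>0$, let $U_i=(\Gamma z)_i/c_i$. Expanding $\|z-(r/q)x^*\|_\Gamma^2\ge0$ and using (3), we obtain
$$
(1+2\lambda)^2f(x)\ge\|z\|_\Gamma^2+4H\ge\sum_{i:\,c_i>0}c_ix_i^*\Big(\frac{2rU_i}{q}+4h_i-\frac{r^2}{q^2}\Big). \tag{7}
$$

**Step 4: Bound each client's term.** We claim that whenever $c_i>0$,
$$
\frac{2rU_i}{q}+4h_i\ge\frac{2r(r+1)}{q^2}. \tag{8}
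$$
If $U_i\ge\lambda$, the first term suffices. If $h_i=\eta^2$, the second term suffices, since $4\eta^2\ge2\lambda^2$.

In the remaining case, $U_i<\lambda$ and $h_i=h_i^r$. The client never stopped, because $(\Gamma z^t)_i$ is non-decreasing in $t$. The positive numbers $u_t=(\Gamma y^t)_i/c_i$ sum to $U_i$ and satisfy $h_i^{t+1}=h_i^t/u_t$. Write $U_i=rv/q$. By AM–GM,
$$
h_i=\frac1{D\prod_{t<r}u_t}\ge\frac{(r/U_i)^r}{D}=\frac{r\,v^{-r}}{2q^2}.
$$
The left side of (8) is thus at least $(2r/q^2)(rv+v^{-r})$. A second use of AM–GM gives $rv+v^{-r}\ge r+1$, which proves (8).

Substituting (8) into (7) yields $(1+2\lambda)^2f(x)\ge r(r+2)\,\mathrm{OPT}/q^2$. The theorem follows because $q(1+2\lambda)=q+2r+2$. ∎

### A.3 Approaching the Optimum

**Theorem A.3 (Near-Optimal Weights).** *Under the assumptions of §A.1, let $\varepsilon\in(0,1)$. A vector $x\ge0$ with $f(x)\ge(1-\varepsilon)\mathrm{OPT}$ can be computed using coordinatewise operations and $\lceil88/\varepsilon\rceil(r_0(\Delta)+1)$ multiplications by $\Gamma$.*

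*Proof.* Let $C=22$ and start from $x=0$. In phase $k=0,1,\dots$, put $\theta=2/(k+2)$ and $b=c-(1-\theta)\Gamma x$. Run Algorithm 1 with radius $r_0$ on the positive part $b_+$, and call its output $g$. Replace $x$ by $x'=(1-\theta)x+g$.

The vector $g$ is supported where $b>0$. By Theorem A.2, for every $v\ge0$,
$$2b^\top g-\|g\|_\Gamma^2\ge C^{-1}\big(2b^\top v-\|v\|_\Gamma^2\big).$$
Taking $v=C\theta x^*$ gives
$$
\begin{aligned}
f(x')&\ge f((1-\theta)x)+2\theta b^\top x^*-C\theta^2\,\mathrm{OPT}\\
&\ge f\big((1-\theta)x+\theta x^*\big)-C\theta^2\,\mathrm{OPT}.
\end{aligned}
$$
Let $e_k=\mathrm{OPT}-f(x)$ at the start of phase $k$. Concavity gives $e_{k+1}\le(1-\theta)e_k+C\theta^2\mathrm{OPT}$. Since $(k+1)/(k+2)^2\le1/(k+3)$, induction gives $e_k\le4C\,\mathrm{OPT}/(k+2)$. ∎

To apply this to $\min_{x\ge0}\|Ax-v\|^2$ with $A\ge0$, drop the zero columns and normalise the others. Take $\Gamma=A^\top A$, $c=(A^\top v)_+$ and $\Delta=N$. Both the output and an optimum vanish where $c$ does. The excess error is therefore at most $\varepsilon$ times the optimal improvement over $x=0$.

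### A.4 Realising a Graph by Binary Failures

Below, $J$ denotes an all-ones matrix, and matrix norms are operator norms.

We use Friedman's theorem [10] in the following form. Fix $m\ge1$, and let $P_1,\dots,P_m$ be independent uniform $\ell\times\ell$ permutation matrices. With probability tending to one as $\ell\to\infty$,
$$
\Big\|\sum_{j=1}^m(P_j+P_j^\top)-\frac{2m}{\ell}J\Big\|\le2\sqrt{2m}. \tag{9}
$$
Friedman proves the stronger bound $2\sqrt{2m-1}+o(1)$ for $m\ge2$. The case $m=1$ is trivial.

**Lemma A.4 (Locally Tree-Like Failure Laws).** *Let $W$ be a symmetric non-negative $K\times K$ matrix with zero diagonal, and suppose $I+W\succeq\delta I$ for some $\delta\in(0,1)$. Let $L\ge32K^2/\delta^2$ be an integer such that $LW$ is integral, and fix $r$. For all large even $\ell$, there is a loopless multigraph on $[K]\times[\ell]$, with adjacency matrix $A$, such that:*

1. *every vertex of the fibre $\{a\}\times[\ell]$ has exactly $2LW_{ab}$ edges to fibre $b$;*
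2. *all but $\sqrt\ell$ vertices have an $r$-view that is a tree without parallel edges;*
3. *$\Gamma=I+A/(2L)$ is the correlation matrix of Bernoulli variables of mean $1/2$.*

*Proof.* **Step 1: Draw the graph.** For each $a<b$, take $LW_{ab}$ independent uniform permutations of $[\ell]$. For each such permutation $P$ and each $j$, join $(a,j)$ to $(b,P(j))$, and join $(b,j)$ to $(a,P(j))$. This gives property 1.

Write $\Gamma=I+W\otimes J/\ell+E$. Positive semidefiniteness of $I+W$ gives $W_{ab}\le1$. By (9), with probability tending to one, every block of $E$ has norm at most $\sqrt{2/L}$. In that event,
$$\|E\|\le K\sqrt{2/L}\le\delta/4 .$$

**Step 2: Count the views that contain a cycle.** Distinct non-backtracking walks from $(a,j)$ spell distinct reduced words in the permutations and their inverses. If the view of $(a,j)$ is not a tree, two such walks of length at most $r$ share an endpoint. Some non-trivial reduced word of length at most $2r$ then fixes $j$.

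For a given word, expose the permutation values as the word is applied. Until a point repeats, each step is uniform over at least $\ell-2r$ values. The word therefore fixes $j$ with probability $O(1/\ell)$. There are boundedly many words, so the expected number of exceptional vertices is $O(1)$. By Markov's inequality, we can fix a graph with property 2 and $\|E\|\le\delta/4$.

**Step 3: Realise the fibre averages.** The matrix $Q=I+W/(1-\delta)$ is positive semidefinite and has unit diagonal. Let $\xi$ be uniform on $\{\pm1\}^K$, and put $S=\sqrt\ell\,Q^{1/2}\xi$. Then $|S_a|\le\sqrt{\ell K}\le\ell$.

Round each $S_a$ to an adjacent even integer $S_a'$, independently and without bias. Given $S'$, choose independently in each fibre $a$ a uniform sign vector with sum $S_a'$. The resulting signs have mean zero.

Signs in different fibres $a,b$ have correlation $Q_{ab}/\ell$. Distinct signs in fibre $a$ have correlation
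$$\frac{\mathbb E(S_a')^2-\ell}{\ell(\ell-1)}\in\Big[0,\frac1{\ell(\ell-1)}\Big],$$
because rounding adds variance at most one. The correlation matrix is therefore
$$
C_1=I+\frac{W\otimes J}{(1-\delta)\ell}+E_1,
$$
where $E_1$ has zero diagonal and $\|E_1\|\le1/\ell$.

**Step 4: Correct the remainder.** Put $T=(E-(1-\delta)E_1)/\delta$. It has zero diagonal, and $\|T\|\le1/2$ for large $\ell$. Let $G=I+\sin(\pi T/2)$, with the sine taken entrywise. The operator norm is submultiplicative under entrywise products, so
$$\|G-I\|\le\sinh(\pi/4)<1 .$$

Thus $G$ is the covariance matrix of a centred Gaussian vector with unit variances. By Sheppard's formula, the signs of coordinates $i\ne j$ have correlation $(2/\pi)\arcsin G_{ij}=T_{ij}$.

Use these signs with probability $\delta$, and the signs of Step 3 otherwise. The mixture has mean zero and correlation matrix $(1-\delta)C_1+\delta(I+T)=\Gamma$. Mapping $\{-1,1\}$ to $\{0,1\}$ proves property 3. ∎

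### A.5 Optimality of the Trade-off

**Theorem A.5 (Lower Bound).** *Let $r\ge1$, $\Delta\ge1$ and $q=(r\Delta/2)^{1/(r+2)}$. Every randomised $r$-local rule has ratio at least*
$$\frac{q(q-3)}{r(r+2)}$$
*over instances satisfying (2), even when every availability is $1/2$.*

*Proof.* The claim is trivial for $q\le3$. We may assume that $q>3$ is rational, by decreasing $\Delta$ slightly and taking a limit. Recall that $\Delta=2q^{r+2}/r$.

**Step 1: Define the types.** Put $\beta=(q-3)/r$ and
$$
\pi_s=2q^{r-s}\ \ (-1\le s\le r-1),\qquad \pi_r=\pi_{r+1}=1,\qquad\pi_{r+2}=0 .
$$
The types are $0,\dots,r+1$, and type $s$ has relative size $\pi_s$. Let $\Pi=\sum_{s=0}^{r+1}\pi_s$. A client of type $s$ will have total correlation $B_{st}$ with the other clients of type $t$, where
$$
B_{st}=\begin{cases}\beta\pi_t&|s-t|\ge2,\\ 0&|s-t|=1,\\ \beta(\pi_{s-1}+\pi_s+\pi_{s+1}-2)&s=t.\end{cases}
$$
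Then $\pi_sB_{st}=\pi_tB_{ts}$, and
$$
B_{ss}\ge\beta q\pi_s\ \ (s<r),\qquad B_{rr}=2\beta q,\qquad B_{r+1,r+1}=0. \tag{10}
$$

Every row $s\ge1$ has sum $\beta(\Pi-2)$. Row $0$ has the larger sum
$$
\beta(\Pi-2+\pi_{-1})=2\beta(q+\dots+q^{r+1})\le\Delta\,\frac{q-3}{q-1}\le\Delta-1 .
$$
The last inequality uses $\Delta\ge q$.

**Step 2: Prove positive definiteness.** For $m\in\mathbb R^{r+2}$, define
$$
F(m)=\sum_s\frac{(1+B_{ss})m_s^2}{\pi_s}+\beta\sum_{|s-t|\ge2}m_sm_t,
$$
where the second sum is over ordered pairs. This is the quadratic form of $I+B$ at the vector $(m_s/\pi_s)_s$, in the inner product weighted by $\pi$.

With all indices restricted to $0,\dots,r$,
$$
\sum_{|s-t|\ge2}m_sm_t=\Big(\sum m_s\Big)^2-\sum m_s^2-2\sum m_sm_{s+1}\ge-3\sum m_s^2 .
$$
Put $S=\sum_{s\le r}m_s^2/\pi_s$ and $\mu=\sum_{s<r}m_s$. By (10), the identity $\beta(q-3)=r\beta^2$, and Cauchy–Schwarz,
$$
F(m)\ge S+r\beta^2\sum_{s\le r}m_s^2+2\beta\mu\,m_{r+1}+m_{r+1}^2\ge S+(m_{r+1}+\beta\mu)^2 .
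$$
Since $\mu^2\le\Pi S$, we also have $m_{r+1}^2\le2(m_{r+1}+\beta\mu)^2+2\beta^2\Pi S$. Hence
$$
F(m)\ge\delta\sum_{s=0}^{r+1}\frac{m_s^2}{\pi_s},\qquad\delta=\frac1{2+2\beta^2\Pi}. \tag{11}
$$

**Step 3: Build the instance.** Choose a positive integer $\kappa$ such that every $\kappa\pi_s$ is an integer. On a set with $\kappa\pi_s$ elements of each type $s$, let $M$ be the symmetric matrix with entry $B_{st}/(\kappa\pi_t)$ between types $s$ and $t$.

The matrix $M$ acts as $B$ on vectors that are constant on each type. It annihilates their orthogonal complement. Therefore $I+M\succeq\delta I$ by (11), and $\|M\|\le\Delta$ by Step 1.

Let $k=\lceil2\Delta\rceil+1$ and
$$W=\frac{J_k-I_k}{k-1}\otimes M .$$
This matrix is rational and non-negative, and its diagonal is zero. Its eigenvalues are those of $M$ and of $-M/(k-1)$. Since $\delta\le1/2$, we get $I+W\succeq\delta I$.

Apply Lemma A.4 with a fixed admissible $L$, and put $n=k\kappa\ell$. The set $V_s$ of clients of type $s$ has size $\pi_sn$. Each of its members has exactly $2LB_{st}$ edges to $V_t$. Thus (2) holds, $c=\mathbf 1$, and the degrees stay bounded as $\ell\to\infty$.

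By (10), the clients of $V_{r+1}$ are uncorrelated. Equal weights on them show that
$$
\mathrm{OPT}\ge n. \tag{12}
$$

**Step 4: Match the views.** Write $s\sim_jt$ if $s=t$ or $\min\{s,t\}\ge j$. For $1\le j\le r$, if $s\sim_jt$, then rows $s$ and $t$ of $B$ have equal sums over each class of $\sim_{j-1}$. To check this, let $s,t\ge j$. Both rows have entry $\beta\pi_i$ in each column $i\le j-2$. Their totals agree, so their sums over the one remaining class agree too.

Now take clients of types $r$ and $r+1$ whose views are trees. We match the trees from the roots down, so that matched vertices at depth $i$ have $\sim_{r-i}$-equivalent types. This holds at the roots.

Two matched vertices at depth $i<r$ have equally many neighbours in each class of $\sim_{r-i-1}$. Their parents, if any, lie in the same class. Their children can therefore be matched class by class.

Every tree edge has correlation $1/(2L)$. The two views are thus isomorphic, apart from identifiers and random strings.

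**Step 5: Balance the last two types.** Assign identifiers by a uniformly random permutation, and condition on the shared randomness. Let $x$ be the rule's output, and now let $m_s=\sum_{i\in V_s}x_i$. With the convention $0/0=0$, we claim that
$$
\mathbb E\,\frac{(m_{r+1}-m_r)^2}{\|x\|^2}=o(n), \tag{13}
$$
uniformly over all rules.

Pair $V_r$ with $V_{r+1}$. Call a pair *good* if its two views are vertex-disjoint trees. Because degrees are bounded, a uniformly random pairing has $O(1)$ pairs with intersecting views in expectation. We can therefore fix a pairing, independently of the labels, in which only $o(n)$ pairs are not good.

Each good pair's views meet those of boundedly many other pairs. Greedy colouring splits the good pairs into $O(1)$ families, within each of which all views are disjoint.

For a pair $(i,i')$ in a family $\mathcal F$, exchange identifiers and private strings along the isomorphism of Step 4. This preserves the distribution of the labels. It exchanges $x_i$ with $x_{i'}$ and leaves the other outputs in $\mathcal F$ unchanged. The cross terms below therefore have mean zero, and
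$$
\mathbb E\,\frac{\big(\sum_{\mathcal F}(x_i-x_{i'})\big)^2}{\sum_{\mathcal F}(x_i^2+x_{i'}^2)}
=\mathbb E\,\frac{\sum_{\mathcal F}(x_i-x_{i'})^2}{\sum_{\mathcal F}(x_i^2+x_{i'}^2)}\le1 .
$$
The inequality uses $x\ge0$.

So each family contributes at most $1$ to the $L^2$ norm of $(m_{r+1}-m_r)/\|x\|$. The remaining pairs contribute $o(\sqrt n)$ by Cauchy–Schwarz. The triangle inequality proves (13).

**Step 6: Bound the objective.** Let $\bar x$ be obtained by averaging $x$ over each type. The space of type-constant vectors is invariant under the symmetric matrix $\Gamma\succeq0$. Together with (10) and $m\ge0$, this gives
$$
\|x\|_\Gamma^2\ge\|\bar x\|_\Gamma^2=\frac{F(m)}n\ge\frac{\beta q}{n}\Big(\sum_{s<r}m_s^2+2m_r^2\Big)\ge\frac{\beta q}{n(r+2)}\Big(\sum_{s<r}m_s+2m_r\Big)^2 .
$$
We have $\mathbf 1^\top x=\sum_{s<r}m_s+2m_r+(m_{r+1}-m_r)$ and $\|x\|_\Gamma\ge\|x\|$. Hence
$$
\sqrt{n_{\rm eff}(x)}\le\sqrt{\frac{n(r+2)}{\beta q}}+\frac{|m_{r+1}-m_r|}{\|x\|}.
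$$
By (13),
$$\mathbb E\,n_{\rm eff}(x)\le\frac{n(r+2)}{\beta q}+o(n).$$
This bound survives averaging over the shared randomness, so it holds for some fixed assignment of identifiers. Compare it with (12) and let $\ell\to\infty$. The ratio is at least
$$\frac{\beta q}{r+2}=\frac{q(q-3)}{r(r+2)}.\qquad∎$$

**Corollary A.6 (Bounded Number of Peers).** *Fix $C>1$. Over instances with non-negative correlations and at most $d$ peers per client, the least radius that achieves ratio $C$ is $\Theta(\log d/\log\log d)$ as $d\to\infty$.*

*Proof.* For the upper bound, apply Theorem A.3 with $\Delta=d+1$ and $\varepsilon=1-1/C$.

For the lower bound, take the integer $q=\lceil\sqrt C\rceil(r+2)+4$ and set $\Delta=2q^{r+2}/r$. The ratio in Theorem A.5 then exceeds $C$.

In its construction we may take $\kappa=1$, and $r(k-1)\pi_0$ is a common denominator of the entries of $W$. This denominator, the dimension $K=k\Pi$, and $1/\delta$ are all $\Delta^{O(1)}$ with absolute exponents. We can therefore choose $L=\Delta^{O(1)}$.

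Each client then has at most $2L\Delta=\exp(O(r\log q))$ peers. This is at most $d$ when $r$ is a sufficiently small constant multiple of $\log d/\log\log d$. ∎
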